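# The Subdifferential and the Complexity of Operator Norms on Spaces of Matrices

Claude

*Autonomous unpublished manuscript*

ABSTRACT

An orthogonally invariant norm on real $m\times n$ matrices induces an operator norm on the linear maps of that space. Unless the norm is a multiple of the Frobenius norm, every nonempty compact convex semialgebraic set is shown to be a linear image of a subdifferential of the operator norm, once $m$ and $n$ exceed a bound depending only on the set. For $m,n\geqslant 2760$ the operator norm then has no semidefinite representation. For any sequence of such norms on $n\times n$ matrices whose distance from the Frobenius norm is at least inverse polynomial, evaluating the operator norm to inverse polynomial accuracy is NP-hard. Corresponding results hold in large dimensions for maps between two different norms, provided that their gauge functions are independent of the dimension and not both Euclidean.

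## 1. INTRODUCTION

Let $E$ be the space of real $m\times n$ matrices, with inner product $\operatorname{trace}(X^TY)$ and an orthogonally invariant norm $\|\cdot\|$. A linear map $T:E\to E$, regarded as a matrix of order $mn$, has the operator norm

$$|||T|||=\max_{\|X\|=1}\|T(X)\|. \tag{1.1}$$

Condition numbers of matrix functions, for instance, are quantities of this form [13, Chapter 3]. The subdifferential $\partial|||T|||$ consists of those $G$ in the dual unit ball for which $\operatorname{trace}(G^TT)=|||T|||$.

With a view to optimality conditions in matrix approximation, Watson [23] described the subdifferentials of both kinds of norm appearing in (1.1). For an orthogonally invariant norm, the problem is reduced to one for vectors by a singular value decomposition. For a nonzero linear map between any two finite-dimensional real normed spaces, his Theorem 4 gives

$$\partial|||T|||=\operatorname{conv}\{\mathbf w\mathbf v^T:\ \|\mathbf v\|=1,\ \|T\mathbf v\|=|||T|||,\ \mathbf w\in\partial\|T\mathbf v\|\}. \tag{1.2}$$

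This presupposes knowledge of the maximizing vectors, and it is made explicit in [23] only for the spectral norm. That case covers (1.1) when $\|\cdot\|$ is the Frobenius norm $\|\cdot\|_F$. The question considered here is whether any other orthogonally invariant norm leads to a subdifferential which can be simply described, or computed.

Two negative answers are obtained, neither requiring smoothness or any particular form of the norm.

(i) Let $K$ be a nonempty compact convex semialgebraic set. If $m$ and $n$ exceed a bound depending only on $K$, then for *every* orthogonally invariant norm which is not a multiple of $\|\cdot\|_F$, the set $K$ is a linear image of some $\partial|||T|||$ (Theorem 4). For $m,n\geqslant2760$, the norm (1.1) has a semidefinite representation only in the Frobenius case (Theorem 5).

(ii) Let an orthogonally invariant norm on $n\times n$ matrices be given for each $n$, at distance at least $n^{-c}$ from $\|\cdot\|_F$ in the sense of (2.2). Then for some $C$ it is NP-hard to evaluate (1.1) with relative error $n^{-C}$ (Theorem 7).

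The construction underlying both results is given in Section 2, and they are proved in Sections 3 and 4. Section 5 deals with different norms on the domain and the range, when these do not depend on the dimension. All matrices are real, and $m\geqslant n$ throughout.

## 2. ORTHOGONALLY INVARIANT NORMS

By the theorem of von Neumann [19], $\|X\|=\phi(\boldsymbol\sigma)$, where $\boldsymbol\sigma$ is the vector of singular values of $X$ and $\phi$ is a symmetric gauge function. The dual norm corresponds in the same way to the polar $\phi^*$. Scaling does not affect (1.1), so the normalization $\phi(\mathbf e_1)=1$ will be used; it is inherited by $\phi^*$. Short vectors and small matrices are understood to be padded with zeros, and $|\mathbf x|$ denotes Euclidean length.

The function $\phi$ is nondecreasing in the moduli of the components, and lies between the $l_\infty$ and $l_1$ norms. A matrix of rank one has $\|X\|=\|X\|_F$, replacing columns by zero does not increase the norm, and

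$$\max_{i,j}|X_{ij}|\leqslant\|X\|\leqslant\sum_{i,j}|X_{ij}|. \tag{2.1}$$

If $\phi(\mathbf x)=|\mathbf x|$ for all $\mathbf x\in\mathbb R^k$, then $\phi$ will be called *Euclidean on* $\mathbb R^k$; in that case so is $\phi^*$. The distance $\delta(\phi)$ from the Frobenius norm is the least $\delta\geqslant0$ such that

$$(1+\delta)^{-1}|\mathbf x|\leqslant\phi(\mathbf x)\leqslant(1+\delta)|\mathbf x|\qquad\text{for all }\mathbf x\in\mathbb R^n. \tag{2.2}$$

The first inequality for $\phi$ is equivalent to the second for $\phi^*$. Hence one of $\phi,\phi^*$ has maximum $1+\delta(\phi)$ on the Euclidean unit sphere.

The main tool is a linear space of matrices whose singular values are governed by a single quartic form. Let $\nu\geqslant2$, let $Q_1,\dots,Q_{\nu^2}$ be an orthonormal basis of $\mathbb R^{\nu\times\nu}$, and for $S\subseteq\{1,\dots,\nu^2\}$ put

$$P(\mathbf x)=\sum_{j\in S}(\mathbf x^TQ_j\mathbf x)^2. \tag{2.3}$$

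The numbers $\mathbf x^TQ_j\mathbf x$ are the coordinates of $\mathbf x\mathbf x^T$. Thus on the unit sphere $0\leqslant P\leqslant1$, and the complement of $S$ gives $1-P$. Also $\sum_{j=1}^{\nu^2}Q_j^TQ_j=\nu I$, since the sum is independent of the orthonormal basis.

Let $k$ be a positive integer with

$$\nu(k+\nu^2+1)\leqslant n. \tag{2.4}$$

Given $\eta>0$, a nonnegative vector $\mathbf p\in\mathbb R^k$ and an index $i$, define for $0\leqslant t\leqslant p_i$

$$h(t)=h_{\mathbf p,i}(t)=\left\|\begin{bmatrix}\sqrt{p_i-t}&0\\ \sqrt t&\sqrt\eta\end{bmatrix}\oplus\operatorname{diag}(\sqrt{p_r}:r\ne i)\oplus\sqrt\eta\,I_{\nu^2}\right\|. \tag{2.5}$$

Only one column depends on $t$, so

$$|h(t)-h(t')|\leqslant2\sqrt{|t-t'|}. \tag{2.6}$$

THEOREM 1. *Assume (2.4), and let $t,\lambda\geqslant0$ satisfy $t+\nu\lambda\leqslant p_i$. Then there is a linear map $M:\mathbb R^\nu\to E$ such that*

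$$\|M(\mathbf x)\|=h\bigl(t+\lambda P(\mathbf x)\bigr)\qquad\text{whenever }|\mathbf x|=1.$$

*Proof.* The matrix $M(\mathbf x)$ has columns labelled $1,\dots,k$ and $0',1',\dots,(\nu^2)'$, and one block of $\nu$ rows for each label. By (2.4) it fits into $E$. Its nonzero blocks are as follows.

- Column $r$, for $r\ne i$, contains $\sqrt{p_r}\,\mathbf x$ in block $r$.
- Column $j'$ contains $\sqrt\eta\,\mathbf x$ in block $j'$.
- Column $i$ contains $\sqrt t\,\mathbf x$ in block $0'$, $\sqrt\lambda\,Q_j\mathbf x$ in block $j'$ for each $j\in S$, and $B\mathbf x$ in block $i$, where

$$B=\Bigl((p_i-t)I-\lambda\sum_{j\in S}Q_j^TQ_j\Bigr)^{1/2}.$$

The square root exists because $t+\nu\lambda\leqslant p_i$.

Let $|\mathbf x|=1$. The diagonal of $M(\mathbf x)^TM(\mathbf x)$ is $(p_1,\dots,p_k,\eta,\dots,\eta)$. The only other elements which can be nonzero are the inner products of column $i$ with the primed columns. These form the vector $\sqrt\eta\,\mathbf z$, where $z_0=\sqrt t$, $z_j=\sqrt\lambda\,\mathbf x^TQ_j\mathbf x$ for $j\in S$, and $z_j=0$ otherwise. Thus $|\mathbf z|^2=t+\lambda P(\mathbf x)$.

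An orthogonal transformation of the primed columns replaces $\mathbf z$ by $(|\mathbf z|,0,\dots,0)$ and leaves their Gram matrix $\eta I$ unchanged. Up to ordering, the Gram matrix is then that of the matrix in (2.5) at the argument $|\mathbf z|^2$. The two matrices therefore have the same singular values. ■

For the Frobenius norm every function (2.5) is constant. The next result is a quantitative converse.

THEOREM 2. *Assume (2.4), and let $\mathbf v\in\mathbb R^k$ satisfy $|\mathbf v|=1$ and $|\phi(\mathbf v)-1|\geqslant\delta$, where $0<\delta\leqslant1$. Put*

$$L=\lceil4(k+\nu^2)^2/\delta^2\rceil,\qquad\eta=1/L,\qquad\gamma=\delta/(4L).$$

*Then a list of at most $2L$ pairs $(\mathbf p,i)$, with $\eta\leqslant p_i$ and $\sum_rp_r\leqslant1$, can be constructed from $\mathbf v$ and $L$, such that for at least one of them*

$$|h_{\mathbf p,i}(p_i)-h_{\mathbf p,i}(0)|\geqslant\gamma. \tag{2.7}$$

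*Proof.* For nonnegative $\mathbf u\in\mathbb R^k$ let

$$g(\mathbf u)=\phi(\sqrt{u_1},\dots,\sqrt{u_k},\sqrt\eta,\dots,\sqrt\eta),$$

with $\sqrt\eta$ repeated $\nu^2$ times. These last components increase $\phi$ by an amount between $0$ and $\nu^2\sqrt\eta$.

Round each $v_r^2$ up or down to a multiple $u_r$ of $\eta$, in such a way that $\sum_ru_r=1$. Then $|\sqrt{u_r}-|v_r||\leqslant\sqrt\eta$, and so

$$|g(\mathbf u)-g(\mathbf e_1)|\geqslant\delta-(k+\nu^2)\sqrt\eta\geqslant\delta/2.$$

It is possible to pass from $\mathbf e_1$ to $\mathbf u$ in at most $L$ steps of the form $\mathbf p+\eta\mathbf e_1\to\mathbf p+\eta\mathbf e_j$, with $\mathbf p\geqslant0$. For each step, put $(\mathbf p,1)$ and $(\mathbf p,j)$ on the list. Some step changes $g$ by at least $2\gamma$. But (2.5) gives

$$h_{\mathbf p,1}(0)=h_{\mathbf p,j}(0),\qquad h_{\mathbf p,i}(p_i)=g(\mathbf p+\eta\mathbf e_i),$$

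so one of the two pairs for that step satisfies (2.7). Pairs with $p_i=0$ cannot satisfy (2.7), and are deleted. ■

## 3. THE SUBDIFFERENTIAL OF THE OPERATOR NORM

A convex set is *semidefinite representable* if it is a linear image of the solution set of a linear matrix inequality. The unit balls of the spectral, nuclear and Ky Fan norms have this property [2]. That some convex semialgebraic sets lack it was discovered by Scheiderer [21]. Fawzi [8] proved this for the separable states of quantum theory, outside the smallest dimensions, and that result is the closest antecedent of Theorem 5 below. Bodirsky, Kummer and Thom [6] proved it for the cone of $5\times5$ copositive matrices, and their theorem will be used here.

Two reductions are needed. First, $T\mapsto T^T$ is a linear isometry between the operator norms induced by $\phi$ and by $\phi^*$. Thus $\phi$ may be replaced by $\phi^*$ in this section and the next.

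Second, for a linear map $M:\mathbb R^d\to E$ let

$$\|M\|_\circ=\max_{|\mathbf x|=1}\|M(\mathbf x)\|,$$

and let $Z(M)$ be the set of unit vectors attaining the maximum. If a linear map $\pi:E\to\mathbb R^d$ takes the unit ball of $\|\cdot\|$ onto the Euclidean unit ball, then

$$|||M\pi|||=\|M\|_\circ. \tag{3.1}$$

Such a map exists whenever $\phi$ is Euclidean on $\mathbb R^l$ and $d\leqslant lm$: select $d$ elements from the first $l$ columns. In particular, it always exists for $d\leqslant m$.

A *quadratic map* will mean a map whose components are quadratic forms.

THEOREM 3. *Let $\pi$ be as above, let $M\ne0$, and let $\Theta$ be a quadratic map on $\mathbb R^d$. Then $\operatorname{conv}\Theta(Z(M))$ is a linear image of $\partial|||M\pi|||$.*

*Proof.* By (3.1), composition with $\pi$ is a linear isometric embedding. By the Hahn–Banach theorem, its adjoint takes $\partial|||M\pi|||$ onto $\partial\|M\|_\circ$.

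Write the elements of $E$ as vectors. By (1.2), $\partial\|M\|_\circ$ is the convex hull of the matrices $\mathbf w\mathbf x^T$ with $\mathbf x\in Z(M)$ and $\mathbf w\in\partial\|M(\mathbf x)\|$. For such a pair,

$$|M^T\mathbf w|\leqslant\|M\|_\circ=\mathbf x^TM^T\mathbf w,$$

so that $M^T\mathbf w=\|M\|_\circ\,\mathbf x$. Hence $G\mapsto M^TG/\|M\|_\circ$ takes $\partial\|M\|_\circ$ onto $\operatorname{conv}\{\mathbf x\mathbf x^T:\mathbf x\in Z(M)\}$. Finally, $\Theta(\mathbf x)$ is a linear function of $\mathbf x\mathbf x^T$. ■

THEOREM 4. *For every nonempty compact convex semialgebraic set $K$ there is an integer $N$ with the following property. If $m\geqslant n\geqslant N$, and $\|\cdot\|$ is an orthogonally invariant norm on $E$ which is not a multiple of the Frobenius norm, then $K$ is a linear image of $\partial|||T|||$ for some $T$.*

*Proof.* It will first be shown that

$$K=\operatorname{conv}\Theta(Z),\qquad Z=\{\mathbf x\in\mathbb R^\nu:|\mathbf x|=1,\ \mathbf x^TQ_j\mathbf x=0,\ j=1,\dots,s\}, \tag{3.2}$$

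for some $\nu\geqslant2$, $s\geqslant1$, orthonormal matrices $Q_j$ and quadratic map $\Theta$.

A closed semialgebraic set is a finite union of sets $\{f_1\geqslant0,\dots,f_r\geqslant0\}$, with the $f_j$ polynomials [5, Theorem 2.7.2]. Replace each inequality by $f_j=z_j^2$, take the union, and adjoin monomials as further coordinates. This exhibits $K$ as the image, under a coordinate projection $\Pi$, of a compact set $V$ defined by equations of degree at most two.

Choose $R>\max_{\mathbf u\in V}|\mathbf u|$, and let $\mathbf x=(x_0,\mathbf u,\tau)$. Use $x_0$ to make each equation homogeneous of degree two, and add the equation $|\mathbf u|^2+\tau^2=R^2x_0^2$. On the set $Z$ of unit solutions, $(1+R^2)x_0^2=1$ and $\mathbf u/x_0$ ranges over $V$. Thus (3.2) holds with $\Theta(\mathbf x)=(1+R^2)x_0\Pi\mathbf u$, after the equations have been orthonormalized.

Given any representation (3.2), put

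$$l=\nu s+1,\qquad N=\nu(l+\nu^2+1). \tag{3.3}$$

*Case 1: $\phi$ is not Euclidean on $\mathbb R^l$.* Extend $Q_1,\dots,Q_s$ to an orthonormal basis, and take $S=\{1,\dots,s\}$ in (2.3). Then $Z$ is the zero set of $P$ on the unit sphere. Theorem 2, with $k=l$, provides a nonconstant function $h=h_{\mathbf p,i}$. By continuity there are $0<a<b<p_i$ with $h(a)\ne h(b)$.

If $h(a)>h(b)$, let $c$ be the largest maximizer of $h$ on $[a,b]$, so that $c<b$. For small $\lambda>0$, Theorem 1 gives $M$ with $\|M(\mathbf x)\|=h(c+\lambda P(\mathbf x))$ on the unit sphere.

If $h(a)<h(b)$, let $c$ be the smallest maximizer, so that $c>a$. Theorem 1, applied with $t=c-\lambda$ and the complement of $S$, gives $\|M(\mathbf x)\|=h(c-\lambda P(\mathbf x))$.

In either event $Z(M)=Z$ for small $\lambda$, and Theorem 3 applies.

*Case 2: $\phi$ is Euclidean on $\mathbb R^l$.* Passing to $\phi^*$ if necessary, assume that $\kappa=\max_{|\mathbf v|=1}\phi(\mathbf v)>1$. Let $\mathcal S\subseteq E$ be the space of matrices

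$$X=Y\oplus\operatorname{diag}(\mathbf z),\qquad Y\in\mathbb R^{l\times l},\quad\mathbf z\in\mathbb R^{n-l}.$$

Its dimension $d=l^2+n-l$ is at most $lm$, so the map $\pi$ exists. For symmetric $D$ of order $l$ define

$$q_D(X)=\|X\|_F^2-\operatorname{trace}(DY^TY),\qquad\mu(D)=\min\{q_D(X):X\in\mathcal S,\ \|X\|=1\}.$$

Take $0<\varepsilon<1-\kappa^{-2}$, and let $X$ be a minimizer for $D=\varepsilon I$. The block $Y$ carries the $l$ largest singular values of $X$, for otherwise a rearrangement would reduce $q_D$. If $Y$ were singular, then $\mathbf z=0$ and $\|X\|_F=\|X\|=1$, giving $q_D(X)=1-\varepsilon$. This is impossible, since diagonal matrices show that $\mu(\varepsilon I)\leqslant\kappa^{-2}$. So every minimizer has $Y$ nonsingular. By compactness the same is true for all $D$ near $\varepsilon I$, and for these $q_D$ is positive definite.

The function $\mu$ is concave, so such a $D$ can be fixed at which it is differentiable. For every minimizer, $-Y^TY$ is a supergradient of $\mu$ at $D$. Consequently $Y^TY=H^2$ for one positive definite matrix $H$, common to all minimizers. Multiplying $Y$ on the left by an orthogonal matrix changes neither $q_D(X)$ nor $\|X\|$. Hence, as $X$ ranges over the minimizers, $YH^{-1}$ ranges over exactly the orthogonal matrices of order $l$.

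Now divide the $l$ rows into $s$ blocks of $\nu$ rows and one final row. Let $\mathcal L$ be the linear space of $l\times l$ matrices such that, for some $\mathbf x\in\mathbb R^\nu$,

- column $j$ contains $\mathbf x$ in block $j$ and zeros elsewhere, for $j=1,\dots,s$;
- column $s+1$ contains $s^{-1/2}Q_j\mathbf x$ in block $j$, for $j=1,\dots,s$.

All other elements are free. If a member of $\mathcal L$ is orthogonal, then $\mathbf x\in Z$. Conversely, let $\mathbf x\in Z$. Since $|Q_j\mathbf x|\leqslant1$, the final element of column $s+1$ can be chosen to give that column length one. The first $s+1$ columns are then orthonormal, and can be completed to an orthogonal member of $\mathcal L$.

Let $q(X)$ be $q_D(X)$ plus the squared Frobenius distance from $YH^{-1}$ to $\mathcal L$. This is a positive definite quadratic form on $\mathcal S$. Its minimizers subject to $\|X\|=1$ are just those minimizers of $q_D$ for which $YH^{-1}\in\mathcal L$. The linear map which extracts the first block of the first column of $YH^{-1}$ takes them onto $Z$.

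Choose a linear bijection $M:\mathbb R^d\to\mathcal S$ with $q(M(\mathbf y))=|\mathbf y|^2$. Then $M(Z(M))$ is the set of these minimizers, multiplied by $\mu(D)^{-1/2}$. Thus $Z$ is the image of $Z(M)$ under a linear map. Applying Theorem 3 to the composition of $\Theta$ with that map completes the proof. ■

THEOREM 5. *Let $m\geqslant n\geqslant2760$. For an orthogonally invariant norm on $E$, the following are equivalent:*

(i) *the norm is a multiple of the Frobenius norm;*

(ii) *the unit ball of (1.1) is semidefinite representable;*

(iii) *$\partial|||T|||$ is semidefinite representable for every $T$.*

*Proof.* Semidefinite representability is preserved by linear images, intersection with hyperplanes, and passage to the polar set or the dual cone [18]. Under (i), the unit ball is given by $\left[\begin{smallmatrix}I&T\\T^T&I\end{smallmatrix}\right]\geqslant0$, so (ii) holds. A subdifferential is either the polar of the unit ball or a hyperplane section of it, so (ii) implies (iii).

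Now let

$$K=\operatorname{conv}\{\mathbf y\mathbf y^T:\mathbf y\in\mathbb R^5,\ \mathbf y\geqslant0,\ |\mathbf y|=1\}.$$

Its dual cone is the cone of $5\times5$ copositive matrices, which is not semidefinite representable [6]. Hence neither is $K$.

For $\mathbf x=(x_0,\mathbf y,\mathbf z,\tau)\in\mathbb R^{12}$, consider the seven equations

$$x_0y_j=z_j^2\quad(j=1,\dots,5),\qquad|\mathbf y|^2=x_0^2,\qquad|\mathbf z|^2+\tau^2=3x_0^2.$$

On their unit solutions $5x_0^2=1$, and $\mathbf y/x_0$ ranges over all nonnegative unit vectors, because $\sqrt5<3$. This gives (3.2) with $\nu=12$, $s=7$ and $\Theta(\mathbf x)=5\mathbf y\mathbf y^T$. From (3.3), $l=85$ and $N=2760$, so Theorem 4 shows that (iii) implies (i). ■

EXAMPLE 1. Let

$$\|X\|=(\sigma_1^2+\dots+\sigma_{n-1}^2)^{1/2}, \tag{3.4}$$

so that only the smallest singular value is omitted. This norm agrees with the Frobenius norm on every rank deficient matrix, and all the functions (2.5) are constant. It falls under Case 2, which is applied to its dual. For $n\geqslant2760$ some subdifferential of the induced norm is therefore not semidefinite representable. By contrast, in the Frobenius case every subdifferential at $T\neq0$ is a copy of the set of positive semidefinite matrices of trace one, of some order [23, Example 1].

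## 4. COMPUTATION OF THE OPERATOR NORM

For norms induced by $l_p$ norms, hardness results are due to Rohn [20], Steinberg [22], Hendrickx and Olshevsky [12], Barak et al. [1] and Bhattiprolu et al. [3]. For spaces of matrices, particular pairs of Schatten norms are covered by Gurvits [10], Hillar and Lim [14], Harrow and Montanaro [11], Briët, Regev and Saket [7], and Kochanowski, Fawzi and Rouzé [15]. Several of these results allow a fixed relative error.

General invariant norms are considered by Bhattiprolu, Lee and Naor [4], who relate constant factor approximation of quadratic maxima to the type 2 constant. Their hardness results rest on the small set expansion hypothesis, and concern norms which are far from Euclidean. The result below applies to all norms whose distance from the Frobenius norm is at least inverse polynomial. Two ideas in its proof are borrowed: the use of the Motzkin–Straus theorem to produce hard forms on a sphere comes from Nesterov [17], and the encoding of cuts by perturbing a set of maximizing sign vectors comes from [12].

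In this section $m=n$, and NP-hardness refers to deterministic polynomial time Turing reductions. No computability assumption is made on $\phi$.

A *query* is a request for $\|M\|_\circ$ to within a prescribed absolute error, where $M:\mathbb R^d\to E$, $d\leqslant n$, and the coefficients of $M$ have modulus at most $2$. The coefficients used below involve only arithmetic and square roots, and can be approximated in polynomial time. By (2.1), $|||T|||$ is at most the sum of the moduli of the coefficients of $T$. It follows from (3.1) that a query with inverse polynomial error is answered by evaluating (1.1), with inverse polynomial relative error, at a rational approximation to $M\pi$.

THEOREM 6. *Under the hypotheses of Theorem 2, let $\delta$ and the $v_r^2$ be given rational numbers. Then the clique number of a graph on $\nu$ vertices can be found deterministically using queries. The running time, and the reciprocal of the error allowed in the queries, are bounded by a polynomial in $n$, $1/\delta$ and the length of the data.*

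*Proof.* In (2.3) use the basis of matrices $\mathbf e_a\mathbf e_b^T$, and let $S$ consist of the ordered pairs of adjacent vertices. Then $P(\mathbf x)=\sum_{(a,b)\in S}x_a^2x_b^2$. The theorem of Motzkin and Straus [16] states that its maximum on the unit sphere is $1-1/\omega$, where $\omega$ is the clique number. Since $P(\mathbf e_1)=0$, its range on the sphere is $[0,1-1/\omega]$.

Put $\lambda=\gamma^2/(128\nu)$ and $\Delta=\lambda/\nu^2$, and note that $\nu\lambda\leqslant\eta$. For a pair $(\mathbf p,i)$ on the list of Theorem 2, let $t_j=j\Delta$, $j=0,\dots,J$, be the multiples of $\Delta$ in $[0,p_i-\nu\lambda]$. Theorem 1, applied to $S$ and to its complement, shows that the numbers

$$H_j^+(\omega)=\max_{[t_j,\;t_j+\lambda-\lambda/\omega]}h,\qquad H_j^-(\omega)=\max_{[t_j+\lambda/\omega,\;t_j+\lambda]}h$$

are obtainable by queries. Let $\Sigma(\omega)$ be their sum over both signs, all $j$, and all pairs on the list. This sum has polynomially many terms, each nondecreasing in $\omega$.

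Let $\omega<\omega'\leqslant\nu$. Then $\lambda/\omega-\lambda/\omega'\geqslant\Delta$, so inclusion of the intervals gives, for $j<J$,

$$H_{j+1}^+(\omega)\leqslant H_j^+(\omega'),\qquad H_j^-(\omega)\leqslant H_{j+1}^-(\omega').$$

Therefore

$$\sum_j\bigl[H_j^+(\omega')-H_j^+(\omega)\bigr]\geqslant H_J^+(\omega')-H_0^+(\omega), \tag{4.1}$$

$$\sum_j\bigl[H_j^-(\omega')-H_j^-(\omega)\bigr]\geqslant H_0^-(\omega')-H_J^-(\omega). \tag{4.2}$$

The intervals for $j=0$ and $j=J$ lie within $2\nu\lambda$ of $0$ and $p_i$ respectively. By (2.6), each $H_0^\pm$ is within $\gamma/4$ of $h(0)$, and each $H_J^\pm$ is within $\gamma/4$ of $h(p_i)$. For a pair satisfying (2.7), the right hand side of (4.1) or of (4.2) is thus at least $\gamma/2$. Hence

$$\Sigma(\omega')-\Sigma(\omega)\geqslant\gamma/2.$$

Compute $\Sigma$, with error at most $\gamma/10$, for the given graph and for each of the $\nu$ graphs consisting of one clique and isolated vertices. The closest match identifies $\omega$. ■

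When the norm varies with $n$, a vector $\mathbf v$ with few nonzero components need not be known, and need not exist. The next proof either finds one or obtains a different reduction.

THEOREM 7. *For each $n$, let $\phi_n$ define an orthogonally invariant norm on $n\times n$ matrices. Suppose that, for some positive integer $c$, $\delta(\phi_n)\geqslant n^{-c}$ for all large $n$. Then there is a constant $C$ such that it is NP-hard to compute $|||T|||$, for rational $T$, with relative error at most $n^{-C}$.*

*Proof.* The clique problem and the unweighted maximum cut problem are NP-complete [9]. Reduce a given instance of satisfiability to one instance of each, and add isolated vertices so that both graphs have $\nu$ vertices, with $\nu$ large. It is enough to solve either instance.

Put $n=2\nu^3$, $\phi=\phi_n$, and

$$\delta=\frac{n^{-c}}2,\qquad\Lambda=\frac{8n}\delta,\qquad\theta=\frac\delta{16n},\qquad\rho=\frac\theta{6\nu^2},\qquad\beta=\frac{\rho^2}{4\Lambda}.$$

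Let $W=\{\mathbf w\in\mathbb R^n:\phi^*(\mathbf w)\leqslant1\}$. This set lies in $[-1,1]^n$ and is invariant under changes of sign. For symmetric $A$ put

$$\Phi(A)=\max_{\mathbf w\in W}\mathbf w^TA\mathbf w.$$

If $A=RR^T$ is a Cholesky factorization, then $\Phi(A)=\|M\|_\circ^2$ with $M(\mathbf x)=\operatorname{diag}(R\mathbf x)$. So $\Phi(A)$ is obtainable by a query when the eigenvalues of $A$ lie in $[\frac12,2]$, as they will below.

In particular, $\Phi(I)^{1/2}$ is the maximum of $\phi$ on the unit sphere. Estimate this maximum for both $\phi$ and $\phi^*$, and retain the function with the larger estimate. It may then be assumed that

$$\Phi(I)\geqslant(1+\delta)^2. \tag{4.3}$$

The first task is to perturb $I$ so that the moduli of the components of a maximizer are almost uniquely determined. Let

$$f(\mathbf q)=\Phi(I+\operatorname{diag}\mathbf q),\qquad U(\mathbf q)=f(\mathbf q)-\Lambda|\mathbf q|^2.$$

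Since $|f(\mathbf q)-f(0)|\leqslant\sqrt n\,|\mathbf q|$, it follows that $U\leqslant U(0)+1$ everywhere, and that

$$|\mathbf q|\leqslant\sqrt n/\Lambda\qquad\text{whenever }U(\mathbf q)\geqslant U(0). \tag{4.4}$$

Start at $\mathbf q=0$, and evaluate $U$ with error at most $\beta^2/4$. Move to a point $\mathbf q\pm\beta\mathbf e_i$ as long as one can be found with estimated gain at least $3\beta^2/2$. Each move gains at least $\beta^2$, so there are at most $\beta^{-2}$ moves. At the final point, $U(\mathbf q\pm\beta\mathbf e_i)\leqslant U(\mathbf q)+2\beta^2$ for all $i$, and hence

$$f(\mathbf q+\beta\mathbf e_i)+f(\mathbf q-\beta\mathbf e_i)-2f(\mathbf q)\leqslant(2\Lambda+4)\beta^2. \tag{4.5}$$

Let $A=I+\operatorname{diag}\mathbf q$, and call $\mathbf w\in W$ *nearly optimal* if $\mathbf w^TA\mathbf w\geqslant\Phi(A)-\beta^2$. For such a vector, $f(\mathbf q\pm\beta\mathbf e_i)\geqslant f(\mathbf q)-\beta^2\pm\beta w_i^2$, so that

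$$\frac{f(\mathbf q)-f(\mathbf q-\beta\mathbf e_i)}\beta-\beta\leqslant w_i^2\leqslant\frac{f(\mathbf q+\beta\mathbf e_i)-f(\mathbf q)}\beta+\beta.$$

By (4.5), this interval has length at most $(2\Lambda+6)\beta\leqslant3\rho^2/4$. Compute a rational $a_i\geqslant0$ whose square is within $\rho^2/4$ of the upper endpoint. Then

$$\bigl||w_i|-a_i\bigr|\leqslant\rho\qquad\text{for all }i\text{ and all nearly optimal }\mathbf w. \tag{4.6}$$

*Case 1: fewer than $\nu$ indices have $a_i\geqslant\theta$.* Let $\mathbf a'$ be obtained from $\mathbf a$ by setting the other components to zero. Let $\mathbf w\geqslant0$ attain $\Phi(A)$. By (4.3) and (4.4),

$$|\mathbf w|^2\geqslant f(0)-2\sqrt n\,|\mathbf q|\geqslant(1+\delta)^2-\delta/4\geqslant(1+7\delta/8)^2.$$

By (4.6), $|\mathbf w-\mathbf a'|\leqslant\sqrt n(\theta+\rho)\leqslant\delta/8$. Thus $\mathbf v=\mathbf a'/|\mathbf a'|$ satisfies

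$$\phi(\mathbf v)\geqslant\mathbf v^T\mathbf w\geqslant|\mathbf a'|-\delta/8\geqslant|\mathbf w|-\delta/4\geqslant1+\delta/2.$$

It has $k<\nu$ nonzero components, whose squares are rational, and (2.4) holds. Theorem 6 now solves the clique instance.

*Case 2: at least $\nu$ indices have $a_i\geqslant\theta$.* Identify $\nu$ of them with the vertices of the cut instance. Define a positive semidefinite matrix $B$ by

$$\mathbf w^TB\mathbf w=\frac14\sum_{\{i,j\}\text{ an edge}}\Bigl(\frac{w_i}{a_i}-\frac{w_j}{a_j}\Bigr)^2.$$

If $\mathbf w$ is nearly optimal, then by (4.6) each $w_i/a_i$ in this sum is within $\rho/\theta$ of the sign of $w_i$. So $\mathbf w^TB\mathbf w$ differs from the size of the cut defined by those signs by at most $(\nu^2/2)(3\rho/\theta)=1/4$.

Put $\varepsilon=\beta^2\theta^2/\nu^2$, and consider

$$\frac{\Phi(A+\varepsilon B)-\Phi(A)}\varepsilon. \tag{4.7}$$

This is at least $\mathbf w^TB\mathbf w$ for every $\mathbf w$ attaining $\Phi(A)$, and such vectors occur with every pattern of signs. It is at most $\mathbf w^TB\mathbf w$ for any $\mathbf w$ attaining $\Phi(A+\varepsilon B)$. A vector of the latter kind is nearly optimal, because $0\leqslant\varepsilon\mathbf w^TB\mathbf w\leqslant\beta^2$ on $W$. Hence (4.7) is within $1/4$ of the size of a maximum cut, which is therefore found with two more queries.

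The running time and the reciprocals of all the tolerances are polynomial in $n$, and the result follows. ■

Some lower bound on $\delta(\phi_n)$ is needed. By (2.2), the spectral norm of $T$ is within a factor $(1+\delta(\phi_n))^2$ of $|||T|||$. So if $\delta(\phi_n)$ decreases faster than every power of $n$, any inverse polynomial accuracy is attained in polynomial time for all large $n$.

Under the hypothesis of Theorem 7, it is also NP-hard to find a single subgradient to inverse polynomial accuracy, because $\operatorname{trace}(G^TT)=|||T|||$ for $G\in\partial|||T|||$.

EXAMPLE 2. For the Schatten $p$-norm, $1+\delta(\phi_n)=n^{|1/p-1/2|}$. Theorem 7 therefore applies to every $p\ne2$, including $p=1$ and $p=\infty$, and also to $p=2+n^{-c}$. It applies to the Ky Fan $k$-norm, with $k$ depending on $n$ in any way. It also applies to (3.4), for which $1+\delta(\phi_n)=(1-1/n)^{-1/2}$.

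## 5. PAIRS OF DIFFERENT NORMS

Let $\phi$ and $\psi$ be normalized symmetric gauge functions on the space of all finitely supported sequences, so that each defines a norm on matrices of every size. Consider in place of (1.1) the norm

$$|||T|||=\max_{\|X\|_\psi=1}\|T(X)\|_\phi. \tag{5.1}$$

THEOREM 8. *Suppose that $\phi$ and $\psi$ are not both the $l_2$ norm. Then the following hold for (5.1).*

(i) *Every nonempty compact convex semialgebraic set $K$ is a linear image of some $\partial|||T|||$, whenever $m$ and $n$ exceed a bound depending on $K$, $\phi$ and $\psi$.*

(ii) *The unit ball is not semidefinite representable when $m$ and $n$ are sufficiently large.*

(iii) *For some $C$, evaluating the norm for $m=n$ with relative error at most $n^{-C}$ is NP-hard.*

*Proof.* Transposition gives an isometric norm whose domain has gauge function $\phi^*$ and whose range has gauge function $\psi^*$. It may therefore be assumed that $\phi$ is not the $l_2$ norm. Then there is a fixed unit vector $\mathbf v\in\mathbb R^k$, with rational squared components, such that $\phi(\mathbf v)\ne1$.

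The map $\pi$ which selects $d\leqslant m$ elements of the first column satisfies (3.1) for every $\psi$, so Theorem 3 remains valid for this $\pi$. The argument of Case 1 in Theorem 4, with this $k$, proves (i) as soon as (2.4) holds. Statement (ii) follows as in Theorem 5. For (iii), apply Theorem 6 with $n=\nu(k+\nu^2+1)$. ■

EXAMPLE 3. The operator norm from $l_p$ to $l_q$ has a simple formula whenever $p=1$ or $q=\infty$. No such exceptions occur for the Schatten norms. From the Schatten $p$-norm to the Schatten $q$-norm, with $1\leqslant p,q\leqslant\infty$, all three conclusions of Theorem 8 hold unless $p=q=2$.

Theorems 7 and 8 make no assertion about a fixed relative error, and no attempt has been made to minimize the bound in Theorem 5. Pairs of different norms which are also allowed to vary with the dimension have not been classified here.
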